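\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dn}{d_{\mathrm{net}}}

\title{Depth-Independent Lipschitz Bounds of Chaotic Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The step sizes of gradient methods are governed by Lipschitz constants of the loss with respect to the parameters. For deep networks these constants are usually bounded sample by sample, and the bounds grow exponentially with the depth. In the chaotic regime of Gaussian initialization, every sample gradient really does explode. We prove that the explosion can cancel completely in the expected loss, and we find the threshold at which it does. For a fully connected network of fixed finite width, the $k$-th derivative of the expected loss is bounded in mean square, uniformly in the depth, if $2k$ is smaller than both the correlation dimension of the inputs and a dimension attached to the network. If $2k$ exceeds either dimension, the derivative grows exponentially, already for a constant target. For $\tanh$ networks the second dimension tends to infinity with the width throughout the chaotic phase. Hence, for inputs of dimension above four, the expected loss and its gradient have depth-independent Lipschitz constants on a set of parameters of probability arbitrarily close to one.
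\end{abstract}

\section{Introduction}

A neural network is trained by decreasing an expected loss $\Phi(\Theta)=\E_Z[\varphi(\Theta,Z)]$ over the parameters $\Theta$, usually with a gradient method. The admissible step sizes and the rates of convergence depend on the Lipschitz constants of $\Phi$ and $\nabla\Phi$. \citet{herrera} estimated these constants for general feed-forward networks. They bound the constants of $\varphi(\cdot,Z)$ for each sample $Z$ and then take the expectation. The result is exponential in the number of layers, and they show by examples that this is unavoidable in the worst case. They also note that such bounds are often too large to set a step size.

Passing from worst-case to typical parameters does not remove the problem. If the weights are Gaussian with large enough variance, the network is chaotic and the gradient of each sample explodes with high probability. There remains one step of the argument where much could be lost: the inequality $\|\E_Z\nabla\varphi\|\le\E_Z\|\nabla\varphi\|$.

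In this paper we show that this step can account for the entire exponential growth. Two numbers decide the matter. One is the correlation dimension $d$ of the input distribution. The other, $\dn$, is the correlation dimension of the hidden representation after many layers. For a chaotic network with $m$ layers we prove
\[
\begin{aligned}
2k<\min\{d,\dn\}&\quad\Longrightarrow\quad \E_\Theta\|\nabla^k\Phi\|^2\le C,\\
2k>\min\{d,\dn\}&\quad\Longrightarrow\quad \E_\Theta\|\nabla^k\Phi\|^2\ge e^{cm},
\end{aligned}
\]
where the second line is for constant targets and large $m$. The width stays fixed as $m\to\infty$. The norm is taken before the average over $\Theta$, so the cancellation occurs within a single network. No noise, normalization or residual scaling is used.

As consequences, we obtain Lipschitz constants for $\Phi$ and $\nabla\Phi$ that do not depend on the depth, and a depth-independent step size for the first steps of gradient descent on $\Phi$. We also find that the true gradient in the early layers \emph{vanishes} exponentially, while the sample gradients in those layers explode.

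\section{Related work}

The general bounds with respect to the parameters are due to \citet{herrera}. More recently, \citet{mu} obtained convergence rates without assuming bounded iterates, \citet{soleymani} proved exponential lower bounds for networks with normalization, and \citet{wong} obtained depth-independent constants for residual networks whose branches are scaled down with the depth. In contrast to such stability results, our upper bounds concern networks that are exponentially unstable at every input.

The chaotic phase of random deep networks was described at infinite width by \citet{poole} and \citet{schoenholz}. Gradients at different inputs are known to decorrelate with depth \citep{balduzzi}, and in the chaotic phase the neural tangent kernel on a fixed finite sample becomes dominated by its diagonal \citep{xiao}. For a continuous distribution the difficulty lies in the pairs of inputs that are exponentially close. At finite width, the network also keeps creating new close pairs.

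In dynamical systems, the differentiability of averages of a chaotic system is called linear response. It holds under uniform hyperbolicity \citep{ruelle97} and can fail without it \citep{baladi}. \citet{ruelle18} argued non-rigorously that a condition on dimensions decides the non-hyperbolic case. For random systems, linear response is known after averaging over the noise \citep{hairermajda}, and for a fixed realization under expansion hypotheses \citep{dragicevic}. The gap between sample derivatives and derivatives of averages has also been studied numerically \citep{lea,metz}. Our theorem is a linear response result for a fixed realization, with a sharp threshold and without uniform hyperbolicity. We are not aware of an earlier result of this kind.

Several of our tools are borrowed. The description of the two-point motion near the diagonal by negative moments of the derivative goes back to \citet{baxendale}. It was used to prove almost sure mixing by \citet{dolgopyat} and \citet{bedrossian}. Hermite expansions of network kernels appear in \citet{daniely}, and perturbation arguments on a scale of spaces in \citet{gouezel}. The passage from Sobolev to Lipschitz bounds is that of \citet{ambrosio}. The lower bound freezes coefficients as in G\aa rding's inequality, and averages a Fourier transform over random linear maps as in \citet{kaufman}.

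\section{Random deep neural network setting}

\subsection{Problem setup}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. Let $\sigma:\R\to[-1,1]$ be smooth with bounded derivatives, and suppose that $\sigma'(t)\ge c\,e^{-C|t|}$ for some $c,C>0$. This covers $\tanh$ and the logistic sigmoid. Fix scales $\alpha,\beta>0$, an input dimension $\ell_0$, hidden widths $\ell_1=\dots=\ell_m=\ell$ and $\ell_{m+1}=1$. For $x\in[-1,1]^{\ell_0}$ define
\[
h_0=x,\qquad z_u=\frac{\alpha}{\sqrt{\ell_{u-1}}}A^{(u)}h_{u-1}+\beta b^{(u)},\qquad h_u=\sigma(z_u),\qquad \mathcal N_\Theta(x)=z_{m+1}.
\]
The parameters are $\theta_u=(A^{(u)},b^{(u)})$ and $\Theta=(\theta_1,\dots,\theta_{m+1})$. We give $\Theta$ the standard Gaussian law $\gamma$, with expectation $\E_\Theta$. Absorbing the scales into the parameters would change the derivatives below only by factors independent of $m$.

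Let $Z=(X,Y)$ be a random training sample with $X\in[-1,1]^{\ell_0}$. Let $g(t,y)$ be measurable and smooth in $t$. We assume that $g$ and each of its $t$-derivatives is bounded by a polynomial in $t$, uniformly in $y$. The square loss with bounded targets and the logistic loss are examples. The \emph{sample loss} and the \emph{expected loss} are
\[
\varphi_m(\Theta,(x,y))=g(\mathcal N_\Theta(x),y),\qquad \Phi_m(\Theta)=\E_Z[\varphi_m(\Theta,Z)].
\]
For fixed $m$, every derivative of $\varphi_m$ is bounded by a polynomial in $\Theta$, uniformly in the sample. Thus $\Phi_m$ is smooth, its derivatives have all moments, and differentiation commutes with $\E_Z$.

\textbf{Dimension of the data.}
Let $Z'=(X',Y')$ be an independent copy of $Z$. The lower and upper correlation dimensions $\underline d$ and $\overline d$ are the limit inferior and limit superior of
\[
\frac{\log\P(\|X-X'\|\le\varepsilon)}{\log\varepsilon}\qquad\text{as }\varepsilon\downarrow0 .
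\]
Both equal $d$ if $X$ has a bounded density on a compact $d$-dimensional submanifold. Both are $0$ for a finite training set.

\textbf{Dimension of the network.}
Let $J_n(h)$ be the Jacobian of $n$ consecutive hidden layers at $h\in[-1,1]^\ell$. For $s\ge0$ put
\[
M_n(s)=\sup_{h,\ \|v\|=1}\E_\Theta\|J_n(h)v\|^{-s},\qquad \Lambda(s)=\lim_{n\to\infty}\frac1n\log M_n(s).
\]
The limit exists by submultiplicativity, and $\Lambda$ is convex with $\Lambda(0)=0$. We define
\[
\dn=\sup\big(\{0\}\cup\{s>0:\Lambda(s)<0\}\big).
\]
This number depends only on $\sigma,\alpha,\beta,\ell$. We call the network \emph{chaotic} if $\dn>0$. In that case convexity gives $\Lambda<0$ on $(0,\dn)$ and $\Lambda>0$ on $(\dn,\infty)$.

\subsection{Main results}

The first theorem identifies the derivatives of $\Phi_m$ that stay bounded as the depth grows. All proofs are given in the appendix.

\begin{theorem}\label{thm:main}
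Let the network be chaotic and let $k\ge1$.
\begin{itemize}
\item[i)] If $2k<\min\{\underline d,\dn\}$, there are $C<\infty$ and $r\in(0,1)$ such that, for every $m$ and all layers $u_1\le\dots\le u_k$,
\[
\E_\Theta\|\nabla_{\theta_{u_1}}\cdots\nabla_{\theta_{u_k}}\Phi_m\|^2\le C\,r^{m-u_1}.
\]
In particular, $\sup_m\E_\Theta\|\nabla^k\Phi_m\|^2<\infty$.
\item[ii)] Suppose that $Y$ equals a constant $y$ and that $g(\cdot,y)$ is not constant. If $2k>\min\{\overline d,\dn\}$, there is $c>0$ such that, for all large $m$,
\[
\E_\Theta\|\nabla^k\Phi_m\|^2\ge e^{cm}.
\]
\end{itemize}
\end{theorem}

Next we verify the condition on $\dn$. For $\sigma=\tanh$ and $\xi\sim N(0,1)$ let
\[
Q(q)=\beta^2+\alpha^2\,\E\,\sigma(\sqrt q\,\xi)^2,\qquad \chi(q)=\alpha^2\,\E\,\sigma'(\sqrt q\,\xi)^2 .
\]
The map $Q$ has a unique fixed point $q_*$. The chaotic phase of \citet{poole} is the region $\chi(q_*)>1$. For each $\beta$ it contains all large $\alpha$, because $q_*\le\alpha^2+\beta^2$ and $\chi(q)\ge c\alpha^2/\sqrt{1+q}$.

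\begin{theorem}\label{thm:wide}
Let $\sigma=\tanh$ and $\chi(q_*)>1$. Then $\dn\to\infty$ as $\ell\to\infty$. Moreover, for every $k\ge1$ there are $\ell_*$ and $C$, depending only on $k,\alpha,\beta,g$, such that for all $\ell\ge\ell_*$, all $m,\ell_0\ge1$ and every distribution of $Z$,
\[
\E_\Theta\|\nabla^k\Phi_m\|^2\le C\,m^k I_{2k},\qquad\text{where } I_s:=\E\big[(\|X-X'\|/\sqrt{\ell_0})^{-s}\big].
\]
\end{theorem}

These estimates give Lipschitz constants on most of the parameter space.

\begin{cor}\label{cor:lip}
Suppose that $\min\{\underline d,\dn\}>4$. There is $C<\infty$ such that for every $m$ and $\eta\in(0,1)$ there is a set $\Omega$ with $\gamma(\Omega)\ge1-\eta$ and
\[
|\Phi_m(\Theta)-\Phi_m(\bar\Theta)|+\|\nabla\Phi_m(\Theta)-\nabla\Phi_m(\bar\Theta)\|\le\frac{C}{\sqrt\eta}\,\|\Theta-\bar\Theta\|\qquad\text{for all }\Theta,\bar\Theta\in\Omega .
\]
In the setting of Theorem \ref{thm:wide}, the Lipschitz constants on such a set can be taken to be $L_\Phi=C\sqrt{mI_2/\eta}$ and $L_{\nabla\Phi}=Cm\sqrt{I_4/\eta}$, with $C$ independent of the width, the depth and the data.
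\end{cor}

\section{Discussion of Theorems}

\subsection{Sample-wise bounds cannot give the result}

Every argument that first bounds the sample loss must lose an exponential factor, even at typical parameters.

\begin{example}\label{ex:sample}
Let the network be chaotic, and fix a sample $(x,y)$ with $\partial_tg(\cdot,y)\ne0$ almost everywhere. The derivative of $\varphi_m$ with respect to $b^{(1)}_1$ is
\[
\partial_tg(\mathcal N_\Theta(x),y)\cdot\frac{\alpha\beta}{\sqrt\ell}\,\sigma'(z_{1,1})\cdot A^{(m+1)}w,\qquad w=J_{m-1}(h_1)e_1 .
\]
Since $\Lambda(s)<0$ for some $s$, Markov's inequality gives $c>0$ such that $\|w\|\ge e^{2cm}$ with probability tending to one. Given the hidden layers, $A^{(m+1)}w/\|w\|$ is standard normal, and $\mathcal N_\Theta(x)$ is centred normal with variance in $[\beta^2,\alpha^2+\beta^2]$. Hence $\gamma(\|\nabla\varphi_m\|\ge e^{cm})\to1$. A Lipschitz constant on a set bounds the gradient at its density points. So for large $m$, the Lipschitz constant of $\varphi_m$ on any set of probability $1/2$ is at least $e^{cm}$.
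\end{example}

\textbf{Exploding and vanishing gradients.}
If $\min\{\underline d,\dn\}>2$, the gradient of $\Phi_m$ in the first layer is exponentially small, although it is an average of exponentially large vectors. A gradient $G$ computed from $M$ independent samples satisfies
\[
\E\|G-\nabla\Phi_m\|^2=\frac1M\big(\E\|\nabla\varphi_m\|^2-\E\|\nabla\Phi_m\|^2\big).
\]
In this regime the explosion seen in backpropagation is therefore sampling noise, and a bounded mean square error requires exponentially large batches.

\subsection{The two dimensions}

\textbf{Data.}
For a sufficiently wide chaotic $\tanh$ network, the critical dimension is $2$ for the gradient and $4$ for the Hessian. Informally, two inputs at distance $\delta$ have correlated gradients until the network has amplified their difference by $1/\delta$. They contribute about $\delta^{-2k}$ to the squared $k$-th derivative, and such pairs have probability about $\delta^d$. The examples of \citet{herrera} use a single input, which is the case $d=0$.

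\textbf{Network.}
The condition $\dn>0$ expresses that the top Lyapunov exponent is positive. It is equivalent to $\inf_{h,v}\E_\Theta\log\|J_n(h)v\|>0$ for some $n$, by Jensen's inequality in one direction and an expansion at $s=0$ in the other. Lemmas \ref{lem:mix} and \ref{lem:ball} show that, in the limit of infinite depth, the hidden states of two distinct inputs are $\varepsilon$-close with probability $\varepsilon^{\dn+o(1)}$. Lemma \ref{lem:step} gives $\dn\le\ell$. Thus at each fixed width, derivatives of high enough order explode for every input distribution.

\section{Applications}

The set in Corollary \ref{cor:lip} need not be convex, and the direction of a gradient step depends on $\Theta$. The usual descent inequality nevertheless holds.

\begin{example}[Gradient descent]\label{ex:gd}
Let $B^2\ge\E_\Theta\|\nabla\Phi_m\|^2+\E_\Theta\|\nabla^2\Phi_m\|^2$ with $B>0$. Draw $\Theta^{(0)}\sim\gamma$ and set $\Theta^{(j+1)}=\Theta^{(j)}-\lambda\nabla\Phi_m(\Theta^{(j)})$. There is an absolute constant $c>0$ such that, if $\eta\in(0,1)$ and $0<\lambda\le c\eta/(Bn^{3/2})$, then with probability at least $1-\eta$,
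\[
\Phi_m(\Theta^{(j+1)})\le\Phi_m(\Theta^{(j)})-\tfrac\lambda2\|\nabla\Phi_m(\Theta^{(j)})\|^2\qquad\text{for all }0\le j<n .
\]
If $\min\{\underline d,\dn\}>4$, one step size works for every depth.
\end{example}

\begin{example}[Gibbs distributions]
Let $g\ge0$ and $T>0$, and consider the probability measure proportional to $e^{-\Phi_m/T}\gamma$. It is the equilibrium of noisy gradient flow with weight decay. By Jensen's inequality its density with respect to $\gamma$ is at most $\exp(\E_\Theta\Phi_m/T)$, which is bounded in $m$. All our upper bounds therefore hold under this measure too, with constants depending on $T$.
\end{example}

\section{Conclusion and Discussion}

The expected loss of a chaotic deep network can be exponentially smoother than each sample loss. Apart from the boundary case, the number of its derivatives that stay bounded is determined by the dimensions of the data and of the hidden representation.

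The results have definite limits. They concern Gaussian parameters and distributions dominated by them, and they do not bound a supremum over a box. The lower bound is in mean square and for constant targets. The constant in Theorem \ref{thm:main} may depend on the width, while the width-independent bound of Theorem \ref{thm:wide} is polynomial in the depth. Example \ref{ex:gd} covers only an initial stretch of training. Whether gradient descent stays in the smooth region for long times remains open.

\section*{Appendix}
\appendix

The constants $c,C>0$ and $r\in(0,1)$ may change from line to line. They never depend on $m$.

\section{Auxiliary results on pairs of inputs}

For $p\in\{\ell_0,\ell\}$ and $h,h'\in[-1,1]^p$ put
\[
\delta(h,h')=\|h-h'\|/\sqrt p,\qquad \hat h=(\alpha h/\sqrt p,\ \beta)\in\R^{p+1}.
\]
Regarding $\theta_u$ as a matrix, we have $z_u=\theta_u\hat h_{u-1}$. Let $K(h,h')$ be the Gram matrix of $\hat h$ and $\hat h'$. We describe a $2\times2$ covariance matrix by its two variances and its correlation $(q,q',\rho)$, and set
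\[
I=[\beta^2,\alpha^2+\beta^2],\qquad \cK=I\times I\times(-1,1),\qquad V(q,q',\rho)=(1-|\rho|)^{-1/2}.
\]
The vector $\hat h'-\hat h$ has length $\alpha\delta$ and last coordinate $0$, while $\hat h$ has last coordinate $\beta$. Therefore
\begin{equation}\label{eq:det}
\alpha^2\beta^2\delta^2\le\det K(h,h')\le\alpha^2(\alpha^2+\beta^2)\delta^2,\qquad c/\delta\le V(K(h,h'))\le C/\delta,
\end{equation}
with constants depending only on $\alpha,\beta$.

We write $(z,z')\sim K$ if the coordinate pairs $(z_i,z_i')$ are independent with law $N(0,K)$. Define a Markov kernel on $\cK$ by
\[
P\psi(K)=\E\,\psi\big(K(\sigma(z),\sigma(z'))\big),\qquad (z,z')\sim K\text{ in }\R^\ell\times\R^\ell .
\]
When two distinct inputs pass through the same random network, their successive Gram matrices form a Markov chain with kernel $P$. The distance $\delta$ is a function of $K(h,h')$, since $\alpha^2\delta^2=\operatorname{Var}(z_1-z_1')$. For two hidden states at distance $\delta_0>0$, let $\delta_n$ be their distance $n$ layers later. Note that $\E\delta_n^2\le(\alpha\sup\sigma')^{2n}\delta_0^2$.

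\begin{lem}\label{lem:step}
For $0\le s<\ell$ we have $\E(\delta_1/\delta_0)^{-s}\le C$, $PV^s\le CV^s$ and $M_1(s)\le C$, where $C$ depends only on $s,\sigma,\alpha,\beta$. For $s\ge\ell$ we have $\E\|J_n(h)v\|^{-s}=\infty$ for all $n\ge1$, $h$ and $v$.
\end{lem}

\begin{proof}
Let $(z,z')\sim K$ and write $z-z'=a\xi$ with $\xi$ standard Gaussian. Then
\[
|\sigma(z_i)-\sigma(z_i')|\ge ca|\xi_i|e^{-C(|z_i|+|z_i'|)}.
\]
If $\ell=j:=\lfloor s\rfloor+1$, H\"older's inequality gives $\E\,\delta(\sigma(z),\sigma(z'))^{-s}\le Ca^{-s}$, because $\|\xi\|$ has negative moments of all orders below $j$. If $\ell>j$, then $\delta^2$ is the average of the corresponding quantities over all sets of $j$ coordinates. Jensen's inequality then gives the same bound with the same constant.

Now $a=\alpha\delta_0$ when $K=K(h,h')$, and $a^2\ge2\beta^2(1-|\rho|)$ in general. With \eqref{eq:det} this proves the first two bounds. The third follows in the same way from $J_1(h)v=\alpha\ell^{-1/2}\operatorname{diag}(\sigma'(z))Av$. Finally, $\|J_nv\|$ is at most $\|Av\|$ times a finite factor depending only on later weights, and $\E\|Av\|^{-s}=\infty$ for $s\ge\ell$.
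\end{proof}

The key property is that close pairs repel each other:
\begin{equation}\label{eq:rep}
\text{there are $n$ and $\delta_*>0$ such that }\E(\delta_n/\delta_0)^{-s}\le\tfrac12\text{ whenever }0<\delta_0\le\delta_* .
\end{equation}

\begin{lem}\label{lem:mix}
Property \eqref{eq:rep} holds for $0<s<\dn$. If it holds for some $0<s<\ell$, then
\begin{equation}\label{eq:drift}
P^jV^s\le C(r^jV^s+1)\qquad(j\ge0),
\end{equation}
with $C,r$ depending only on $s,n,\delta_*,\sigma,\alpha,\beta$. Moreover, $P$ has a unique invariant probability $\pi$, it satisfies $\pi(V^s)<\infty$, and with constants that may also depend on $\ell$,
\begin{equation}\label{eq:mix}
|\psi|\le V^s\quad\Longrightarrow\quad|P^j\psi-\pi(\psi)|\le Cr^jV^s .
\end{equation}
\end{lem}

\begin{proof}
Let $0<s<\dn\le\ell$ and choose $n$ with $M_n(s)\le1/4$. If no $\delta_*$ works, there is a sequence of violating pairs with $\delta_0\to0$. Along a subsequence, their positions converge to some $h$ and their directions to some $v$. Using the same weights for all pairs, $\delta_n/\delta_0\to\|J_n(h)v\|$ almost surely. Lemma \ref{lem:step}, applied $n$ times with an exponent in $(s,\ell)$, gives uniform integrability. So the expectations converge to a limit at most $1/4$, a contradiction.

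By \eqref{eq:rep} and Lemma \ref{lem:step}, $\E\delta_n^{-s}\le\frac12\delta_0^{-s}+C^n\delta_*^{-s}$ for every pair. Iterate this, and use Lemma \ref{lem:step} for the first step and for the remainder modulo $n$. This gives \eqref{eq:drift}.

We use Harris' theorem in the form of \citet{harris}. Suppose that a Markov kernel $\tilde P$ satisfies $\tilde PU\le\frac12U+C$ for a function $U\ge1$, and that on each sublevel set of $U$ the measures $\tilde P(K,\cdot)$ dominate a common nonzero measure. Then $\tilde P$ has a unique invariant probability $\pi$, $\pi(U)<\infty$, and $|\tilde P^j\psi-\pi(\psi)|\le Cr^jU$ for $|\psi|\le U$.

Take $U=V^s$ and let $\tilde P$ be a high power of $P$. A sublevel set of $V$ is a compact set of positive definite matrices, so the corresponding Gaussian laws dominate a common nonzero measure. This property passes to $P$ and its powers. By uniqueness $\pi P=\pi$, and $PV^s\le CV^s$ extends the estimate to all powers of $P$.
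\end{proof}

\begin{lem}\label{lem:ball}
If $s>\dn>0$, then $\pi(\delta\le\varepsilon)\ge c\,\varepsilon^s/\log(1/\varepsilon)$ for all small $\varepsilon$.
\end{lem}

\begin{proof}
We first find $n$ such that
\begin{equation}\label{eq:inf}
\underline M_n:=\inf_{h,\ \|v\|=1}\E\|J_n(h)v\|^{-s}>2 .
\end{equation}
For $s\ge\ell$ take $n=1$. For $s<\ell$, the numbers $M_n=M_n(s)$ are finite and tend to infinity, since $\Lambda(s)>0$. Let $\theta=(A,b)$ be the first of the $n$ layers. Conditioning on it gives $\E\|J_n(h)v\|^{-s}=\E\,U_n(\theta\hat h,Av)$, where the function $U_n$ does not depend on $(h,v)$ and $0\le U_n\le M_{n-1}U_1$.

The covariance of $(\theta\hat h,Av)$ has its eigenvalues in a fixed compact subset of $(0,\infty)$. By Lemma \ref{lem:step}, $U_1$ is uniformly integrable under these laws. Choose a ball whose complement contributes at most $1/2$ to $\E U_1$ for all $(h,v)$. On this ball the Gaussian densities are comparable with each other. Hence $M_n\le C\underline M_n+M_{n-1}/2$, with $C$ independent of $n$. Since $M_n\ge M_{n-1}$ infinitely often, \eqref{eq:inf} follows.

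By compactness and Fatou's lemma, there are now a small $\delta_*>0$ and $R<\infty$ with
\[
\E\big[(\delta_n/\delta_0)^{-s};\ \delta_n\ge\delta_0/R\big]\ge2\qquad\text{whenever }0<\delta_0\le\delta_* .
\]
Put $W(\delta)=(\delta^{-s}-\delta_*^{-s})_+$. Then $\E[W(\delta_n);\delta_n\ge\delta_0/R]\ge2W(\delta_0)$ for every $\delta_0>0$. Observe the chain every $n$ steps, and kill it when the distance drops by a factor larger than $R$ between observations. The process $2^{-i}W(\delta_{in})$, set to zero after killing, is a submartingale.

Start the chain from $\pi$ and restrict to the event $\delta_0\in[\delta_*/4,\delta_*/2]$. This event has positive probability, because $\pi=\pi P$ and nondegenerate Gaussians have full support. Let $\varepsilon<\delta_*/4$. Stop at the first observation with $\delta\le\varepsilon$, or after $j$ observations. Optional stopping and stationarity give
\[
c\le(R/\varepsilon)^s\,j\,\pi(\delta\le\varepsilon)+2^{-j}\varepsilon^{-s}.
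\]
Take $j=\lceil C\log(1/\varepsilon)\rceil$ with $C$ large.
\end{proof}

\section{Proofs of the upper bounds}

Let $\cH$ be a separable Hilbert space and let $F(z,y)\in\cH$ have polynomial growth in $z$. We associate with $F$ the kernels
\[
\psi^{y,y'}(K)=\E\langle F(z,y),F(z',y')\rangle,\qquad(z,z')\sim K .
\]
Let $F_n^{q,y}$ be the component of degree $n$ in the Hermite expansion of $\xi\mapsto F(\sqrt q\,\xi,y)$. Put $\cD=\rho\,\partial_\rho$. Mehler's formula gives, for $j\ge0$,
\begin{equation}\label{eq:mehler}
\cD^j\psi^{y,y'}(q,q',\rho)=\sum_{n\ge0}n^j\rho^n\langle F_n^{q,y},F_n^{q',y'}\rangle_{L^2},
\end{equation}
with $0^0=1$. The next lemma shows that each application of $\cD$ costs a factor $V^2$, however rough $F$ is.

\begin{lem}\label{lem:herm}
Let $s\ge0$. Suppose that for each $y$ there is a number $c_y$ with $|\psi^{y,y}-c_y|\le BV^s$ on $\cK$. Then $|\cD^j\psi^{y,y'}|\le CBV^{s+2j}$ for all $j\ge1$ and all $y,y'$, where $C$ depends only on $j$ and $s$.
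\end{lem}

\begin{proof}
Fix $K=(q,q',\rho)$, write $V=V(K)$ and put $\rho_1=(1+|\rho|)/2$. Since $|\rho|/\rho_1\le e^{-(1-|\rho|)/2}$, we have $n^j|\rho|^n\le CV^{2j}\rho_1^n$. Hence
\[
\sum_{n\ge1}n^j|\rho|^n\|F_n^{q,y}\|_{L^2}^2\le CV^{2j}\big(\psi^{y,y}(q,q,\rho_1)-\psi^{y,y}(q,q,0)\big)\le CBV^{s+2j}.
\]
The same holds for $(q',y')$. Apply the Cauchy--Schwarz inequality to \eqref{eq:mehler}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} i)]
Let $k_u$ be the number of indices $i$ with $u_i=u$. Let $\cL_u$ be the operator that multiplies the Hermite component of degree $n$ in $\theta_u$ by $n$. Taking all derivatives of order $j$ in $\theta_u$ multiplies the squared norm of this component by $n(n-1)\cdots(n-j+1)\le n^j$. Therefore
\[
\E_\Theta\|\nabla_{\theta_{u_1}}\cdots\nabla_{\theta_{u_k}}\Phi_m\|^2\le S:=\E_\Theta\Big|\prod_u\cL_u^{k_u/2}\,\Phi_m\Big|^2 .
\]

Regard the sample loss as a function of $z_u=z$, of $y$ and of $\theta_{u+1},\dots,\theta_{m+1}$. Apply $\prod_{v>u}\cL_v^{k_v/2}$ to it and call the result $F_u(z,y)$. It is an element of the Gaussian $L^2$ space of these later parameters. Let $\psi_u$ be the associated kernels. In particular $F_{m+1}=g$, so $|\psi_{m+1}|\le C$.

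If $q=\|\hat h\|^2$, the component of degree $n$ of $\theta_u\mapsto F_u(\theta_u\hat h,y)$ is $(F_u)_n^{q,y}(\theta_u\hat h/\sqrt q)$. Thus \eqref{eq:mehler} gives
\[
\E\big\langle\cL_u^{k_u/2}F_u(\theta_u\hat h,y),\ \cL_u^{k_u/2}F_u(\theta_u\hat h',y')\big\rangle=\cD^{k_u}\psi_u^{y,y'}(K(h,h')).
\]
Since $X\ne X'$ almost surely, we obtain the exact recursion
\begin{equation}\label{eq:rec}
\psi_{u-1}=P\,\cD^{k_u}\psi_u\quad(2\le u\le m+1),\qquad S=\E_{Z,Z'}\big[\cD^{k_1}\psi_1^{Y,Y'}(K(X,X'))\big].
\end{equation}

Choose $s_0>0$ with $2k+s_0<\min\{\underline d,\dn\}$. Let $v_1>\dots>v_p=u_1$ be the layers with $k_v>0$, so that $p\le k$. Put $s_i=s_0+2(k_{v_1}+\dots+k_{v_i})$. We claim that, uniformly in $y,y'$,
\begin{equation}\label{eq:ind}
|\cD^{k_{v_i}}\psi_{v_i}|\le Cr^{m+1-v_i}V^{s_i}\qquad(1\le i\le p).
\end{equation}
Here $r$ is a common rate in \eqref{eq:mix} for the exponents $s_0,s_0+2,\dots,s_0+2k$.

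For $i=1$ we have $\psi_{v_1}=P^{m+1-v_1}\psi_{m+1}$. By \eqref{eq:mix}, this differs from a constant by at most $Cr^{m+1-v_1}V^{s_0}$. For $i>1$ we have $\psi_{v_i}=P^{v_{i-1}-v_i}\cD^{k_{v_{i-1}}}\psi_{v_{i-1}}$. By \eqref{eq:mix} and induction, this differs from a constant by at most $Cr^{m+1-v_i}V^{s_{i-1}}$. In both cases Lemma \ref{lem:herm} gives \eqref{eq:ind}. The constant is enlarged at most $k$ times.

Finally, \eqref{eq:rec}, \eqref{eq:drift} and \eqref{eq:det} give
\[
S\le Cr^{m+1-u_1}\,\E\big[(P^{u_1-1}V^{2k+s_0})(K(X,X'))\big]\le Cr^{m+1-u_1}I_{2k+s_0}.
\]
The last factor is finite because $2k+s_0<\underline d$. At most $(j+1)^k$ tuples of layers have smallest entry $m+1-j$, so the sum over all tuples is bounded in $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
The map $Q:I\to I$ is continuous and increasing. Also $Q(q)/q$ is strictly decreasing, since $\tanh(t)/t$ decreases in $|t|$. So $Q$ has a unique fixed point, and by monotonicity $Q^j\to q_*$ uniformly on $I$. Since $\chi$ is positive and continuous with $\chi(q_*)>1$,
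\begin{equation}\label{eq:prod}
\prod_{j<n}\chi(Q^j(q))\longrightarrow\infty\qquad\text{uniformly in }q\in I .
\end{equation}

Fix $s>0$. We prove \eqref{eq:rep} with the same $n$ and $\delta_*$ for all large $\ell$. Let $K_j$ be the Gram matrix of a pair after $j$ layers, let $q_j$ be its first diagonal entry, and put $\tau_j=\det K_j/q_j$. By \eqref{eq:det}, $\tau_j/\delta_j^2$ lies between two positive constants. For $(z,z')\sim K_0$ put $\zeta_i=(\sigma(z_i')-\sigma(z_i))/\delta_0$. Then
\[
q_1=\beta^2+\frac{\alpha^2}\ell\sum_i\sigma(z_i)^2,\qquad
\frac{\tau_1}{\delta_0^2}=\frac{\alpha^2}\ell\sum_i\zeta_i^2-\frac1{q_1}\Big(\frac{\alpha^2}\ell\sum_i\sigma(z_i)\zeta_i\Big)^2 .
\]
The summands are independent with uniformly bounded variances. So the three averages approach their means in probability as $\ell\to\infty$, uniformly in the pair. With the means in their place, the second expression is at least
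\[
\alpha^2\min_{a\in\R}\E(\zeta_1-a\sigma(z_1))^2\ge\alpha^2\,\E\operatorname{Var}(\zeta_1\mid z_1).
\]
By Taylor's formula, $\zeta_1=\sigma'(z_1)(z_1'-z_1)/\delta_0+O(\delta_0)$ in $L^2$. Since $\operatorname{Var}(z_1'\mid z_1)=\tau_0$, the right side equals $\chi(q_0)\tau_0/\delta_0^2+O(\delta_0)$.

Thus, as $\ell\to\infty$ and $\delta_0\to0$, we have $q_1=Q(q_0)+o(1)$, $\delta_1=o(1)$ and $\tau_1/\tau_0\ge\chi(q_0)-o(1)$. All error terms tend to zero in probability, uniformly in the pair. By induction, for each fixed $n$,
\[
\tau_n/\tau_0\ge\prod_{j<n}\chi(Q^j(q_0))-o(1).
\]
By \eqref{eq:prod} we can fix $n$ such that $(\delta_n/\delta_0)^{-s}\le1/4$ with probability tending to one. The complementary event contributes $o(1)$ to the expectation, by the Cauchy--Schwarz inequality and Lemma \ref{lem:step} with exponent $2s$. This proves \eqref{eq:rep}. Fatou's lemma gives $M_n(s)\le1/2$, so $\dn\ge s$ for all large $\ell$.

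Now take $s=2k$, and assume $I_{2k}<\infty$, as we may. By \eqref{eq:drift} and Jensen's inequality, $P^jV^t\le CV^t$ for all $j$ and $0\le t\le2k$, with $C$ independent of $\ell\ge\ell_*$. Repeat the proof of \eqref{eq:ind} with $s_0=0$ and $r=1$, using this bound in place of \eqref{eq:mix}. The constants in Lemma \ref{lem:herm} and \eqref{eq:det} do not depend on the widths. Hence each of the $(m+1)^k$ tuples of layers contributes at most $CI_{2k}$.
\end{proof}

The following estimate is a version of a result of \citet{ambrosio}. We include a proof for vector-valued functions. We write $\cL f=\langle\Theta,\nabla f\rangle-\Delta f$, and $T_t=e^{-t\cL}$ for the Ornstein--Uhlenbeck semigroup.

\begin{lem}\label{lem:lusin}
Let $f$ be a smooth map between Euclidean spaces whose derivatives have polynomial growth. There is $G\ge0$ with $\E_\Theta G^2\le C\,\E_\Theta\|\nabla f\|^2$, where $C$ is an absolute constant, such that
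\[
\|f(\Theta)-f(\bar\Theta)\|\le\big(G(\Theta)+G(\bar\Theta)\big)\|\Theta-\bar\Theta\|\qquad\text{for all }\Theta\neq\bar\Theta .
\]
\end{lem}

\begin{proof}
Put $G_1^2=\int_0^\infty\|\cL T_tf\|^2dt$ and $G_2=\sup_{t>0}T_t\|\nabla f\|$. The Hermite expansion gives $\E_\Theta G_1^2=\frac12\E_\Theta\|\nabla f\|^2$. The maximal operator of a symmetric Markov semigroup is bounded on $L^2$ by an absolute constant \citep[Chapter III]{stein}, which bounds $G_2$.

Let $t=\|\Theta-\bar\Theta\|^2$. By the Cauchy--Schwarz inequality, $\|f-T_tf\|\le\sqrt t\,G_1$. Also $\|\nabla T_tf\|\le T_t\|\nabla f\|$. The Gaussian form of the kernel of $T_t$ shows that $w\mapsto\log T_t\|\nabla f\|(w)+\|w\|^2/(4t)$ is convex, unless $f$ is constant. So on the segment from $\Theta$ to $\bar\Theta$, the function $T_t\|\nabla f\|$ is at most $e^{1/16}$ times its larger endpoint value. Take $G=G_1+2G_2$.
\end{proof}

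\begin{proof}[Proof of Corollary \ref{cor:lip}]
Apply Lemma \ref{lem:lusin} to $\Phi_m$ and to $\nabla\Phi_m$. Let $\Omega$ be the set where each of the two functions $G$ is at most $\sqrt{2/\eta}$ times its $L^2$ norm. Then $\gamma(\Omega)\ge1-\eta$, and Theorems \ref{thm:main} and \ref{thm:wide} with $k=1,2$ bound these norms.
\end{proof}

\begin{proof}[Proof of Example \ref{ex:gd}]
Write $\Phi=\Phi_m$, $S_t(\Theta)=\Theta-t\nabla\Phi(\Theta)$ and $L=1/(2n\lambda)$. Let $G$ be given by Lemma \ref{lem:lusin} for $\nabla\Phi$. Let $\Omega$ be the set where $2G$, $\|\nabla\Phi\|$, $\|\nabla^2\Phi\|$ and $|\cL\Phi|$ are all at most $L$. Since $\E_\Theta|\cL\Phi|^2=\E_\Theta\|\nabla\Phi\|^2+\E_\Theta\|\nabla^2\Phi\|^2$, we have $\gamma(\Omega^c)\le CB^2/L^2$.

For $t\le\lambda$ we have $tL\le1/2$, so $S_t$ is injective on $\Omega$. As in \citet{ramer}, we combine its Jacobian with the ratio of Gaussian densities. On $\Omega$, the logarithm of their product is
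\[
\log\det(\mathrm{Id}-t\nabla^2\Phi)+t\langle\Theta,\nabla\Phi\rangle-\tfrac{t^2}2\|\nabla\Phi\|^2\ge t\cL\Phi-\tfrac32t^2L^2\ge-2tL .
\]
Hence the image of $\gamma|_\Omega$ under $S_t$ is at most $e^{2tL}\gamma$. For $j<n$, on the event that $\Theta^{(0)},\dots,\Theta^{(j)}\in\Omega$, the law of $S_t(\Theta^{(j)})$ is therefore at most $e\gamma$. So one of the first $n$ iterates leaves $\Omega$ with probability at most $CnB^2/L^2$.

By Taylor's formula, step $j$ satisfies the descent inequality if $\int_0^\lambda\|\nabla^2\Phi(S_t(\Theta^{(j)}))\|\,dt\le1/2$. On the event above, this fails with probability at most $2e\lambda B$, by Markov's inequality. The total failure probability is at most $Cn^3\lambda^2B^2+2en\lambda B$, which is at most $\eta$ for small $c$.
\end{proof}

\section{Proof of the lower bound}

Throughout this section the network is chaotic, the target is constant, and $g=g(\cdot,y)$ is not constant. Consider a hidden layer $u=m-n$, followed by $n$ further hidden layers. Let $F(z)$ be the loss as a function of $z_u=z\in\R^\ell$. It takes values in the Gaussian $L^2$ space $\cH$ of the later parameters, and $\|F(z)\|\le C$. Constants do not depend on $n$.

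Fix $\vartheta\in C_c^\infty(\R^\ell)$ with integral one and with vanishing moments of orders $1,\dots,k+\ell_0+\ell+2$. Write $\vartheta_\varepsilon=\varepsilon^{-\ell}\vartheta(\cdot/\varepsilon)$, put $\kappa=\vartheta_{1/2}-\vartheta$, and rescale $\kappa$ in the same way. The moments of $\kappa$ vanish up to the same order, including order zero.

We first find an exponentially small scale at which $F$ oscillates. We then show that averaging over a measure with many close pairs cannot cancel this oscillation.

\begin{lem}\label{lem:band}
There are $0<a<a'$ such that, for each large $n$, there is $\varepsilon\in[e^{-a'n},e^{-an}]$ for which $f=F*\kappa_\varepsilon$ satisfies
\[
\sup\|f\|\le C,\qquad\sup\|\nabla f\|\le C/\varepsilon,\qquad\int_{\|z\|\le2}\|f(z)\|^2dz\ge c/n^2 .
\]
\end{lem}

\begin{proof}
The first two bounds hold for every $\varepsilon$, since $F$ is bounded. Let $\Gamma(K)=\E(g(t)-g(t'))^2$ for $(t,t')\sim N(0,K)$. This function is bounded and strictly positive on $\cK$, and for $z\ne z'$,
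\[
\|F(z)-F(z')\|^2=P^n\Gamma\big(K(\sigma(z),\sigma(z'))\big).
\]
Since $\Gamma(K(h,h'))\le C\delta(h,h')^2$, the map $F$ is $C^n$-Lipschitz.

Fix $s\in(0,\dn)$. By \eqref{eq:mix}, $P^n\Gamma\ge\pi(\Gamma)-Cr^nV^s$. If $\|z\|\le1$ and $z'=z+e^{-2an}e_1$, then $V(K(\sigma(z),\sigma(z')))\le Ce^{2an}$. For small $a$ and large $n$ we obtain $\|F(z)-F(z')\|\ge c$. With $\varepsilon_0=e^{-an}$, the function $F*\vartheta_{\varepsilon_0}$ changes by at most $Ce^{-an}$ between $z$ and $z'$. Therefore $F-F*\vartheta_{\varepsilon_0}$ has $L^2$ norm at least $c$ on $\{\|z\|\le2\}$.

On the other hand, $\|F-F*\vartheta_\varepsilon\|\le C^n\varepsilon$. So, up to an error tending to zero, $F-F*\vartheta_{\varepsilon_0}$ is the telescoping sum of $O(n)$ terms $F*\kappa_{2^{-j}\varepsilon_0}$. One of them has norm at least $c/n$.
\end{proof}

\begin{lem}\label{lem:garding}
Let $f$ and $\varepsilon$ be as in Lemma \ref{lem:band}, let $p\in\{\ell_0,\ell\}$, and let $\theta=(A,b)$ be a standard Gaussian $\ell\times(p+1)$ matrix. For large $n$, every probability measure $\mu$ on $[-1,1]^p$ satisfies
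\[
\cQ(\mu):=\E\Big\|\int f(\theta\hat h)\,\mu(dh)\Big\|^2\ge c\,n^{-p-2}\,(\mu\otimes\mu)(\delta\le\varepsilon).
\]
\end{lem}

\begin{proof}
Put $\nu(t)=(\mu\otimes\mu)(\delta\le t)$. Partition space into cubes of side $t$. Each cube is within distance $Rt$ of at most $CR^p$ cubes. Applying $2xy\le x^2+y^2$ to their masses gives
\begin{equation}\label{eq:doubling}
\nu(Rt)\le CR^p\nu(t)\qquad(R\ge1).
\end{equation}

\emph{Localization.} We have $\cQ(\mu)=\iint\Xi\,d\mu\,d\mu$ with $\Xi(h,h')=\E\langle f(\theta\hat h),f(\theta\hat h')\rangle$. Given $\theta\hat h'$, the vector $\theta\hat h$ is Gaussian with covariance $\tau\,\mathrm{Id}$, where $\tau\ge c\delta^2$ by \eqref{eq:det}. By Taylor's formula and the vanishing moments, the convolution of $\kappa_\varepsilon$ with this Gaussian density has $L^1$ norm at most $C(\varepsilon/\delta)^{p+2}$. Since $F$ and $f$ are bounded,
\[
|\Xi(h,h')|\le C(1+\delta/\varepsilon)^{-p-2}.
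\]
Summing over dyadic shells and using \eqref{eq:doubling}, we get $\iint\delta|\Xi|\,d\mu\,d\mu\le C\varepsilon\nu(\varepsilon)$.

Take a uniformly shifted grid of cubes of side $L=\varepsilon^{1-1/(p+2)}$, and let $\mu_i$ be the restrictions of $\mu$ to its cells. Two points are separated by the grid with probability at most $C\delta/L$. Hence
\begin{equation}\label{eq:loc}
\cQ(\mu)\ge\E_{\mathrm{grid}}\sum_i\cQ(\mu_i)-C(\varepsilon/L)\,\nu(\varepsilon).
\end{equation}

\emph{One cell.} Choose a point $h_i\in[-1,1]^p$ of the cell and put $z=\theta\hat h_i$. Then $\theta\hat h=z+a_h$, where $a_h=\alpha A(h-h_i)/\sqrt p$. The covariance of $(A,z)$ has eigenvalues between two positive constants, uniformly in $h_i$. So the density of $(A,z)$ is at least $c$ times the density of independent $N(0,\varsigma^2)$ entries, for a fixed $\varsigma>0$.

Let $\tilde\E$ be the expectation over $A$ under the latter law. Let $w^2$ be the density of $N(0,\varsigma^2\mathrm{Id})$ on $\R^\ell$, and put $H=wf$. Write $|\mu_i|$ for the mass of $\mu_i$. Since $f$ is bounded and $\|w-w(\cdot+a_h)\|_{L^2}\le C\|a_h\|\le C\|A\|L$,
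\begin{align*}
\cQ(\mu_i)&\ge c\,\tilde\E\int\Big\|\int w(z)f(z+a_h)\,\mu_i(dh)\Big\|^2dz\\
&\ge c\,\tilde\E\int\Big\|\int H(z+a_h)\,\mu_i(dh)\Big\|^2dz-CL^2|\mu_i|^2 .
\end{align*}
Let $\mathcal FH$ be the unitary Fourier transform of $H$. By Plancherel's theorem and the Gaussian characteristic function, the last expectation equals
\begin{equation}\label{eq:fourier}
\int\|\mathcal FH(\omega)\|^2\iint\exp\Big(-\tfrac12\alpha^2\varsigma^2\|\omega\|^2\delta(h,h')^2\Big)\mu_i(dh)\,\mu_i(dh')\,d\omega .
\end{equation}
The integrand is nonnegative. By Lemma \ref{lem:band}, $\|H\|_{L^2}\ge c/n$ and $\|\nabla H\|_{L^2}\le C/\varepsilon$. So at least half of the mass of $\|\mathcal FH\|^2$ lies in $\{\|\omega\|\le Cn/\varepsilon\}$. Hence \eqref{eq:fourier} is at least $cn^{-2}(\mu_i\otimes\mu_i)(\delta\le\varepsilon/n)$.

\emph{Summation.} For large $n$, a pair with $\delta\le\varepsilon/n$ lies in one cell with probability at least $1/2$. By \eqref{eq:doubling}, $\nu(\varepsilon/n)\ge cn^{-p}\nu(\varepsilon)$ and
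\[
L^2\sum_i|\mu_i|^2\le L^2\nu(L)\le CL^2(L/\varepsilon)^p\nu(\varepsilon)=C\varepsilon\,\nu(\varepsilon).
\]
Inserting these bounds in \eqref{eq:loc} gives
\[
\cQ(\mu)\ge\big(cn^{-p-2}-C\varepsilon-C\varepsilon^{1/(p+2)}\big)\nu(\varepsilon).
\]
Since $\varepsilon\le e^{-an}$, the first term dominates for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} ii)]
Condition on the layers before $u=m-n$, and let $\mu$ be the law of $h_{u-1}(X)$. As an element of $\cH$, we have $\Phi_m=\int F(\theta_u\hat h)\,\mu(dh)$. Translating $z_u$ is the same as translating the bias $b=b^{(u)}$. Displaying only this argument of $\Phi_m$,
\[
\int f(\theta_u\hat h)\,\mu(dh)=\int\Phi_m(b-\varepsilon v/\beta)\,\kappa(v)\,dv .
\]
By Taylor's formula and the vanishing moments, the square of the right side is at most
\[
C\varepsilon^{2k}\int_0^1\!\!\int\|\nabla_b^k\Phi_m(b-t\varepsilon v/\beta)\|^2\,|\kappa(v)|\,dv\,dt .
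\]
On $\{\|b\|\le1/\varepsilon\}$, these shifts change the Gaussian density by a bounded factor. The complement has probability at most $C\varepsilon^{2k}$, and $f$ is bounded. Thus $\E\,\cQ(\mu)\le C\varepsilon^{2k}(1+\E_\Theta\|\nabla^k\Phi_m\|^2)$. With $p=\ell_{u-1}$, Lemma \ref{lem:garding} gives
\begin{equation}\label{eq:final}
1+\E_\Theta\|\nabla^k\Phi_m\|^2\ge c\,n^{-p-2}\,\varepsilon^{-2k}\;\P\big(\delta(h_{u-1}(X),h_{u-1}(X'))\le\varepsilon\big),
\end{equation}
where the probability is over $X$, $X'$ and the parameters.

Suppose first that $\overline d<2k$. Choose $s\in(\overline d,2k)$ and take $u=1$. For large $m$, the probability in \eqref{eq:final} is at least $\varepsilon^s$. Since $\varepsilon\le e^{-a(m-1)}$, the right side grows exponentially.

Otherwise $\dn<2k\le\overline d$. Then $X$ is not constant, so $\delta(X,X')\ge c$ with positive probability. Choose $s\in(\dn,2k)$. By \eqref{eq:mix} and Lemma \ref{lem:ball}, the probability in \eqref{eq:final} is at least
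\[
c\,\varepsilon^s/\log(1/\varepsilon)-Cr^{u}.
\]
Take $n=\lfloor c_0m\rfloor$ with $c_0>0$ small. Since $\varepsilon\ge e^{-a'n}$, the second term is then negligible against the first. The right side of \eqref{eq:final} is therefore at least $cn^{-p-3}e^{(2k-s)an}$, which completes the proof.
\end{proof}

\end{document}
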